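# Identifiability of max-autoregressive moving average processes from extremal dependence measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-autoregressive moving average (Max-ARMA) processes describe heavy-tailed series, such as river flows, in which shocks are followed by geometric recessions. They have been fitted by matching the extremal index and the extremogram to their empirical values. We ask whether these measures determine the process. For positive coefficients, we prove that they determine every Max-ARMA$(p,q)$ process if and only if $p+2q\le4$. For every other order they fail on an open set of parameters, and for high orders a continuum of processes shares the same measures. In particular, the extremogram determines max-autoregressions of order four, but not of order five. We then show that, for all orders, the dependence coefficients of three time points determine the entire law of the exceedance times. These coefficients identify every pure max-autoregression and leave finitely many candidates in general. Pairwise coefficients involving a second threshold, at any fixed ratio to the first, single out the true process.

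*Keywords: extremogram, homometric sets, identifiability, max-autoregressive moving average processes, threshold exceedances.*

## 1 Introduction

A flood hydrograph climbs to a peak and then recedes at a roughly geometric rate. The Max-ARMA$(p,q)$ processes of Davis and Resnick (1989) generate series of this kind, with each large innovation producing a multiple of one fixed event profile. D'Arcy and Tawn (2024) derive the extremal index $\theta$ and the lagged asymptotic dependence coefficients $\chi_\kappa$ of these processes. The sequence $(\chi_\kappa)$ is a case of the extremogram of Davis and Mikosch (2009). D'Arcy and Tawn use these measures as moments to fit a Max-ARMA$(3,3)$ process to the River Thames. Their fit rises to its peaks too quickly, and they suggest a larger $q$ with increasing moving average coefficients as a remedy.

Their parameter space is designed so that each coefficient affects the sample paths. A moment method needs more than this: different processes must have different moments. We determine when this is so. For linear models the answer is classical. Autocorrelations determine a causal autoregression of any order, and they determine an ARMA process up to reflection of its moving average roots. For non-Gaussian innovations, higher-order moments resolve the reflections (Lii and Rosenblatt, 1982).

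Less is known for extremes. Ehlert and Schlather (2010) relate extremograms of finite range to set correlation functions. Strokorb et al. (2015) recover radially monotone storm profiles from the extremogram, and exhibit different classes of max-stable process that share one. Zhang and Smith (2010) identify moving maxima of finite range from whole bivariate distributions. Damek et al. (2023) take identifiability as a hypothesis for Whittle estimation from the extremogram.

The closest result is that of Gissibl et al. (2018). They show that a recursive max-linear model on a finite directed acyclic graph is determined, after standardisation, by its pairwise coefficients and a causal ordering. Time supplies a causal ordering for a max-autoregression, so one might expect the same conclusion here. However, their recursion starts from the initial nodes of the graph, and a stationary series has none. We find that the conclusion holds up to order four and fails from order five onwards. More generally, the boundary is $p+2q=4$. To our knowledge, neither this classification nor the three-point result that complements it has been given before.

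In Section 2 we define the process and its extremal measures. Section 3 states what is determined by pairs of time points, by triples, and by two thresholds. Section 4 gives examples and their consequences for inference. The proofs are collected in Section 5, and Section 6 discusses the scope of the results.

## 2 Model definition and extremal measures

For $p\ge1$ and $q\ge0$, a Max-ARMA$(p,q)$ process is the stationary solution of
$$
X_t=\max\{\alpha_1X_{t-1},\ldots,\alpha_pX_{t-p},\ \beta_0Z_t,\ldots,\beta_qZ_{t-q}\}.
$$
Here the $\alpha_i\in[0,1)$ are not all zero, $\beta_0=1$ and $\beta_j\ge0$. The $Z_t$ are independent, with $\Pr(Z_t\le z)=\exp(-\gamma/z)$ for $z>0$. We allow $\alpha_p$ and $\beta_q$ to vanish, so the classes are nested.

The solution is $X_t=\max_{n\ge0}h_nZ_{t-n}$ (Davis and Resnick, 1989). The weights are $h_n=0$ for $n<0$ and
$$
h_n=\max_{0\le j\le\min(n,q)}\beta_jf_{n-j},\qquad f_n=\max\{\alpha_{i_1}\cdots\alpha_{i_k}:\ i_1+\cdots+i_k=n\},\qquad n\ge0, \tag{2.1}
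$$
with $f_0=1$. Thus $f_n$ is the largest weight of a partition of $n$ into parts of size at most $p$. We call a partition that attains it *optimal*.

We take $\gamma=1/\sum_nh_n$, which gives unit Fréchet margins, and call $c_n=\gamma h_n$ the *profile*. It sums to one, and its *level sets* $A_s=\{n:c_n>s\}$ are finite for $s>0$. For finite $K\subset\mathbb Z$, independence of the innovations gives
$$
\Pr(X_t\le x_t,\ t\in K)=\exp\Big(-\sum_{n\in\mathbb Z}\max_{t\in K}\frac{c_{n+t}}{x_t}\Big). \tag{2.2}
$$
So the profile determines the law of the process. The converse follows from Proposition 4 below.

Write $x\wedge y=\min(x,y)$. Applying inclusion–exclusion to (2.2) gives, for $\kappa,\lambda\in\mathbb Z$ and $r>1$,
$$
\begin{aligned}
\chi_\kappa&=\lim_{u\to\infty}\Pr(X_\kappa>u\mid X_0>u)=\sum_nc_n\wedge c_{n+\kappa},\\
\chi_{\kappa,\lambda}&=\lim_{u\to\infty}\Pr(X_\kappa>u,\ X_\lambda>u\mid X_0>u)=\sum_nc_n\wedge c_{n+\kappa}\wedge c_{n+\lambda},\\
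\chi^{(r)}_\kappa&=\lim_{u\to\infty}\Pr(X_\kappa>ru\mid X_0>u)=\sum_nc_n\wedge(c_{n+\kappa}/r).
\end{aligned}
$$
The first formula is Proposition 3 of D'Arcy and Tawn (2024). Their Proposition 2 gives $\theta=\gamma\max_j\beta_j$, which equals $\max_nc_n$.

Decomposing the profile into its level sets gives
$$
\chi_\kappa=\int_0^\infty|A_s\cap(A_s-\kappa)|\,ds,\qquad
\Pr(X_t\le u,\ t\in K)=\exp\Big(-\frac1u\int_0^\infty|A_s-K|\,ds\Big), \tag{2.3}
$$
where $A_s-K=\{n-t:n\in A_s,\ t\in K\}$. The probabilities in (2.3) determine the law of the *exceedance process* $\{\mathbf 1(X_t>u)\}_{t\in\mathbb Z}$.

**Remark 1.** By (2.3), translating each level set separately does not change the law of the exceedance process at any threshold. Reflecting level sets as well does not change the extremogram.

Throughout, a tilde marks the quantities belonging to a second process $\{\tilde X_t\}$.

## 3 Identifiability from extremal measures

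### 3.1 Pairwise measures

Our first result classifies the orders that the extremogram identifies.

**Proposition 1.**

(i) *Let $p+2q\le4$. Two Max-ARMA$(p,q)$ processes with $\alpha_1,\tilde\alpha_1>0$ and the same extremogram have the same profile.*

(ii) *Let $p+2q\ge5$. There is a non-empty open set $U\subset(0,1)^p\times(0,\infty)^q$ with the following properties. Distinct points of $U$ have distinct profiles, and every point of $U$ shares its extremal index and its extremogram with another point of $U$.*

*If $q\ge1$, the two points also give the same law for the exceedance process at every threshold. If $q\ge2$, the points of $U$ fall into groups of $2^{q-1}$ that share all these features and have a common $\boldsymbol\alpha$. Within each group, the peak of the profile takes every position $0,\ldots,q-1$.*

The identifiable orders are therefore $(1,0)$, $(2,0)$, $(3,0)$, $(4,0)$, $(1,1)$ and $(2,1)$. No invertibility condition is needed for the last two, in contrast to the linear case.

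**Remark 2.** The condition on $\alpha_1$ in part (i) cannot be dropped. Take $q=0$, with $\boldsymbol\alpha=(a,0,a)$ and $\tilde{\boldsymbol\alpha}=(0,a,a)$. The sets $\{n:h_n\ge a^k\}$ and $\{n:\tilde h_n\ge a^k\}$ are the $k$-fold sums of $\{0,1,3\}$ and of $\{0,2,3\}$, respectively. These are mirror images for every $k$, so the two processes have the same $\theta$ and the same extremogram.

For a linear ARMA process of given order, the autocorrelations leave only finitely many candidate processes. The next result shows that this also fails for Max-ARMA processes.

**Proposition 2.** *Let $k\ge1$, and suppose that $q\ge4k+5$ or $p\ge8k+9$. There is a non-empty open set of parameters, on which distinct points have distinct profiles, in which every point lies in a $k$-dimensional convex set of parameters with the same extremal index and the same extremogram.*

### 3.2 Measures at three time points

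One further time point recovers everything that exceedances of a single threshold can reveal. The following results need no positivity condition, and the two processes may have different orders.

**Proposition 3.** *For any two Max-ARMA processes, the following are equivalent:*

(a) *$\chi_{\kappa,\lambda}=\tilde\chi_{\kappa,\lambda}$ for all $\kappa,\lambda\in\mathbb Z$;*

(b) *$\tilde A_s$ is a translate of $A_s$ for every $s>0$;*

(c) *the exceedance processes have the same law at one, and then at every, threshold $u>0$.*

*Given $c$, only finitely many Max-ARMA profiles $\tilde c$, over all orders, satisfy these conditions. If both processes are pure max-autoregressions ($q=0$), the conditions imply $\tilde c=c$.*

**Remark 3.** Propositions 1 and 3 give a second classification. Among Max-ARMA$(p,q)$ processes with $\alpha_1>0$, the law of the exceedance times always determines the process if and only if $q=0$ or $p+2q\le4$.

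### 3.3 Measures at two thresholds

The translations in Proposition 3(b) can be detected by comparing two thresholds, however close together they are.

**Proposition 4.** *Fix any $r>1$. If two Max-ARMA processes satisfy the conditions of Proposition 3, and $\chi^{(r)}_\kappa=\tilde\chi^{(r)}_\kappa$ for all $\kappa\ge1$, then $c=\tilde c$.*

## 4 Illustrative examples

Table 1 gives pairs from the three open sets used to prove Proposition 1(ii). In each pair the profiles agree after the entries shown.

| $(p,q)$ | $\boldsymbol\alpha$ | $(\beta_1,\ldots,\beta_q)$ | Profile, up to scale |
|---|---|---|---|
| $(5,0)$ | $(0.40,0.45,0.50,0.35,0.30)$ | – | $1,\ 0.40,\ 0.45,\ 0.50,\ 0.35,\ldots$ |
| | $(0.45,0.40,0.50,0.35,0.30)$ | – | $1,\ 0.45,\ 0.40,\ 0.50,\ 0.35,\ldots$ |
| $(3,1)$ | $(0.45,0.40,0.30)$ | $2$ | $0.50,\ 1,\ 0.45,\ 0.40,\ 0.30,\ldots$ |
| | $(0.50,0.40,0.30)$ | $20/9$ | $0.45,\ 1,\ 0.50,\ 0.40,\ 0.30,\ldots$ |
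| $(3,3)$ | $(0.40,0.18,0.08)$ | $(8,10,6)/7$ | $7,\ 8,\ 10,\ 6,\ 2.4,\ldots$ |
| | $(0.40,0.18,0.08)$ | $(8,7,6)/10$ | $10,\ 8,\ 7,\ 6,\ 2.4,\ldots$ |

*Table 1: Pairs of processes with equal extremal index and extremogram. The last two pairs also have the same law for their exceedance times.*

All six processes satisfy the parameter constraints of D'Arcy and Tawn (2024). The objective function in their Section 5.2 depends on the parameters only through $\theta$, the $\chi_\kappa$ and $\boldsymbol\alpha$. So for $q\ge2$ it is constant on each group of $2^{q-1}$ points in Proposition 1(ii), whatever the data. This applies to the order $(3,3)$ selected for the Thames, although we do not claim that the reported estimate lies in $U$.

The results also bear on the modelling of slow rises. Take $p=1$ and $\alpha_1=1/2$. The choices $\boldsymbol\beta=(3,6,8)/3$ and $\boldsymbol\beta=(8,6,4,3,2)/8$ give profiles proportional to
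$$
(3,6,8,4,2,1,\tfrac12,\ldots)\qquad\text{and}\qquad(8,6,4,3,2,1,\tfrac12,\ldots).
$$
The first climbs to its peak, whereas the second starts there. Their level sets are intervals of equal lengths, so the exceedance times at any one threshold cannot separate them. A larger $q$ lets the model describe a slow rise, but estimating that rise can require measures such as $\chi^{(r)}_\kappa$.

## 5 Proofs

### 5.1 The recession of the profile

The maximisation in (2.1) is a knapsack problem. The following lemma is a form of the periodicity of knapsack functions (Gilmore and Gomory, 1966). We prove it because we also need to know where the periodicity starts.

**Lemma 1.** *Let $\rho=\max_i\alpha_i^{1/i}$, and let $P$ be an index attaining this maximum. There is a $P$-periodic sequence $(e_n)_{n\in\mathbb Z}$, with $e_n\geq 0$ and $e_0>0$, such that $R_n=\rho^ne_n$ satisfies $c_n\le R_n$ for all $n$, with equality for all large $n$. Moreover, $c_{n+P}\ge\rho^Pc_n$, and $\rho^{-n}c_n$ takes only finitely many values.*

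*Proof.* A *path* is a pair $(j,I)$, where $0\le j\le q$ and $I$ is a finite multiset from $\{1,\ldots,p\}$. Its length is $j+\sum_{i\in I}i$, and its scaled weight is $\beta_j\rho^{-j}\prod_{i\in I}\alpha_i\rho^{-i}$. By (2.1), $\rho^{-n}h_n$ is the largest scaled weight of a path of length $n$.

Each factor $\alpha_i\rho^{-i}$ is at most one, and the factor for $i=P$ equals one. So deleting parts cannot lower the scaled weight, and adding parts of size $P$ leaves it unchanged.

Call a path *reduced* if no non-empty sub-multiset of $I$ has a sum divisible by $P$. A reduced path has at most $P-1$ parts, by the pigeonhole principle applied to partial sums. There are therefore finitely many reduced paths.

It follows that $\rho^{-n}h_n$ is the largest scaled weight of a reduced path whose length is at most $n$ and congruent to $n$ modulo $P$. An empty maximum is taken as zero. Define $e_n/\gamma$ as the same maximum without the restriction that the length be at most $n$. All the claims follow. ∎

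The proof also shows that
$$
c_n=R_n\quad\text{unless some reduced path has length in }\{n+P,\ n+2P,\ldots\}. \tag{5.1}
$$
By periodicity, the values of $c_n$ for large $n$ determine $\rho$ and the whole sequence $R$.

### 5.2 Proof of Proposition 1(i)

Since $\alpha_1>0$, we have $c_n>0$ for all $n\ge0$. By Lemma 1, $\rho^{-n}c_n$ then lies between two positive constants. So for large $\kappa$ we have $c_{n+\kappa}\le c_n$ for all $n\ge0$, and hence
$$
\chi_\kappa=\sum_{n\ge\kappa}c_n,\qquad\chi_\kappa-\chi_{\kappa+1}=c_\kappa.
$$
The same holds for $\tilde c$, and so $R=\tilde R$. As the classes are nested, it suffices to treat the orders $(2,1)$ and $(4,0)$.

**Case $(p,q)=(2,1)$.** If $P=1$, reduced paths have length at most $1$. If $P=2$, they have length at most $2$. In both cases (5.1) gives $c_n=R_n$ for $n\ge1$, and likewise for $\tilde c$. Both profiles sum to one, so they also agree at $n=0$.

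**Case $(p,q)=(4,0)$.** Here $h_{m+n}\ge h_mh_n$. Replacing $\alpha_i$ by $h_i$ for $i\le4$ therefore leaves the profile unchanged, and we make this replacement in both processes. If $\alpha_1=\rho$ or $\alpha_2=\rho^2$, then $\alpha_4=\rho^4$. So for each process we may take $P\in\{3,4\}$.

For $P=3$, the non-empty reduced multisets are
$$
\{1\},\ \{2\},\ \{4\},\ \{1,1\},\ \{1,4\},\ \{2,2\},\ \{4,4\}.
$$
The largest lengths of reduced paths in the residue classes $0,1,2$ are $0,4,8$. For $P=4$, the non-empty reduced multisets are
$$
\{1\},\ \{2\},\ \{3\},\ \{1,1\},\ \{1,2\},\ \{2,3\},\ \{3,3\},\ \{1,1,1\},\ \{3,3,3\}.
$$
The largest lengths in the classes $0,1,2,3$ are $0,9,6,3$.

In both cases (5.1) gives $c_n=R_n$ for all $n\ge0$ outside $\{1,2,5\}$. Taking $n=0$ gives $\gamma=\tilde\gamma$. Hence $h_n=\tilde h_n$ for all $n\notin\{1,2,5\}$.

Write $x=h_1$, $y=h_2$, $a=h_3$, $b=h_4$ and $w=h_5$. These all lie in $(0,1)$, and $a$ and $b$ are common to both processes. We have $x^2\le y$, $xy\le a$, $xa\le b$ and $y^2\le b$. The recursion $h_n=\max_{1\le i\le4}h_ih_{n-i}$, for $n\geq5$, then gives
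$$
w=\max(xb,ya),\qquad h_6=\max(yb,a^2),\qquad h_7=ab,\qquad h_8=\max(ya^2,b^2).
$$

Suppose that $(x,y)\ne(\tilde x,\tilde y)$. Since $\gamma=\tilde\gamma$, the sum $x+y+w$ is the same for both processes, and it is strictly increasing in each of $x$ and $y$. Exchanging the processes if necessary, we may assume that
$$
x>\tilde x,\qquad y<\tilde y.
$$
The equalities $h_6=\tilde h_6$ and $h_8=\tilde h_8$ now force
$$
\tilde yb\le a^2,\qquad\tilde ya^2\le b^2, \tag{5.2}
$$
so $h_6=a^2$ and $h_8=b^2$. Next, $h_9=\max(xb^2,a^3)$, and $h_9=\tilde h_9$ forces $xb^2\le a^3$. So $h_9=a^3$, and the recursion gives $h_{10}=a^2b$. Finally, $(xb)^2<xb^2\le a^3<a^2$, which shows that $w<a$ and $\tilde w<a$.

In $\chi_\kappa/\gamma=\sum_nh_n\wedge h_{n+\kappa}$, only terms involving an index in $\{1,2,5\}$ can differ between the processes. Collecting these terms for $\kappa=0,2,3,5$ shows that each of the following is the same for both:
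$$
\begin{aligned}
Q_0&=x+y+w,\\
Q_2&=y+(x\wedge a)+(y\wedge b)+w+(w\wedge ab),\\
Q_3&=(x\wedge b)+(y\wedge w)+(w\wedge b^2),\\
Q_5&=w+(x\wedge a^2)+(y\wedge ab)+(w\wedge a^2b).
\end{aligned}
$$
The same is then true of
$$
Q_2-Q_0=-(x-a)^++(y\wedge b)+(w\wedge ab). \tag{5.3}
$$

*Suppose first that $w\le\tilde w$.* Each of the three terms in (5.3) is at most its counterpart for $\tilde X$, so each equals its counterpart. This gives $x\le a$ and $y\ge b$. Hence $w=ya$ and $\tilde w=\tilde ya>w$. Since $\tilde y>b$, (5.2) gives $a^2<b<a$.

For both processes we therefore have $y>w\ge ab>\max(b^2,a^2b)$. The equalities for $Q_3$ and $Q_5$ reduce to
$$
(x\wedge b)-(\tilde x\wedge b)=(x\wedge a^2)-(\tilde x\wedge a^2)=\tilde w-w>0.
$$
So $\tilde x<a^2<b$, and then $x\wedge b=x\wedge a^2$, which means $x\le a^2$. Thus $x-\tilde x=\tilde w-w$. The equality for $Q_0$ gives $y=\tilde y$, a contradiction.

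*Suppose instead that $d=w-\tilde w>0$.* The equalities for $Q_0$, $Q_5$ and (5.3) give, respectively,
$$
\tilde y-y>d,\qquad(\tilde y\wedge ab)-(y\wedge ab)\ge d,\qquad(\tilde y\wedge b)-(y\wedge b)\le d.
$$
The second inequality implies $y<ab<b$. The second and third together then imply $\tilde y\wedge b\le\tilde y\wedge ab$, so $\tilde y\le ab$. The third now reads $\tilde y-y\le d$, contradicting the first.

Hence $(x,y)=(\tilde x,\tilde y)$, so $w=\tilde w$ and $c=\tilde c$. ∎

### 5.3 Proof of Proposition 1(ii)

We begin with two observations about positive coefficients. Set $\alpha_0=1$ and $M=\max_{1\le i\le p}\alpha_i/\alpha_{i-1}$. Lowering one part of an optimal partition by one shows that $f_n\le Mf_{n-1}$. So if $\beta_{j+1}/\beta_j>M$ for all $j<q$, the maximum over $j$ in (2.1) is attained at the largest admissible $j$, and
$$
(h_0,h_1,\ldots)=(\beta_0,\ldots,\beta_{q-1},\ \beta_qf_0,\ \beta_qf_1,\ldots). \tag{5.4}
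$$
Secondly, if $\alpha_i\alpha_j<\alpha_{i+j}$ whenever $i,j\ge1$ and $i+j\le p$, then $f_i=\alpha_i$ for $1\le i\le p$.

Both conditions hold on each set $U$ below, so the parameters can be read off the profile. In each case the second profile is a permutation of the first, so $\theta$ is unchanged. The three cases cover all orders with $p+2q\ge5$.

**Case $q\ge2$.** Let $U$ be defined by the following conditions:

- $M<1/2$, and $\alpha_i\alpha_j<\alpha_{i+j}$ whenever $i,j\ge1$ and $i+j\le p$;
- $(\beta_0,\ldots,\beta_{q-1})$ is unimodal with distinct entries;
- $\min_{j<q}\beta_j>\beta_q>\tfrac12\max_{j<q}\beta_j$.

The first condition holds, for example, when $\alpha_i=3^{-i}/2$ for $1\le i\le p$. So $U$ is open and non-empty. By (5.4) the profile is unimodal, and so its level sets are intervals.

There are $2^{q-1}$ unimodal arrangements of $\beta_0,\ldots,\beta_{q-1}$, since each entry other than the largest may be placed on either side of the peak. Take any one of them, keep $\beta_q$ in the last place, and rescale so that the first entry is one. This gives a point of $U$ whose level sets are intervals of the same lengths as before. Remark 1 completes this case.

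**Case $q=1$, $p\ge3$.** Let $W$ be the open set of $\boldsymbol\alpha$ satisfying
$$
1>\alpha_1>\cdots>\alpha_p>\alpha_1^2,\qquad\alpha_1\alpha_p<\alpha_2\alpha_{p-1}.
$$
It contains the point $\alpha_i=\varepsilon e^{-i^2}$ for small $\varepsilon>0$. Let $U$ consist of those $(\boldsymbol\alpha,\beta_1)$ for which $\boldsymbol\alpha\in W$, $(1/\beta_1,\alpha_2,\ldots,\alpha_p)\in W$ and $\alpha_1\beta_1\ne1$.

Suppose a partition contains a part $1$ and another part $i$. Its weight is strictly increased by replacing these with the single part $i+1$ if $i<p$, or with the parts $2$ and $p-1$ if $i=p$. So on $W$, $f_n$ does not depend on $\alpha_1$ when $n\ge2$.

Since $M<1<\beta_1$, (5.4) shows that the profile is proportional to
$$
(1/\beta_1,\ 1,\ \alpha_1,\ f_2,\ f_3,\ldots),
$$
where $f_n\le\alpha_2<\min(\alpha_1,1/\beta_1)$ for $n\ge2$. Interchanging $\alpha_1$ and $1/\beta_1$ gives another point of $U$, and interchanges $c_0$ and $c_2$. The only level set affected is $\{0,1\}$ or $\{1,2\}$, and each is replaced by the other. These are translates, so Remark 1 applies.

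**Case $q=0$, $p\ge5$.** Let $U$ be the open set defined by $\alpha_1\ne\alpha_2$ and
$$
1>\alpha_3>\max(\alpha_1,\alpha_2),\qquad\min(\alpha_1,\alpha_2)>\alpha_4>\cdots>\alpha_p>\alpha_3^2.
$$
It is non-empty: take $(\alpha_1,\alpha_2,\alpha_3)=(0.40,0.45,0.50)$, followed by any strictly decreasing sequence in $(0.25,0.40)$.

Suppose a partition contains a part $j\in\{1,2\}$ and another part $i$. If $i+j\le p$, merging them strictly increases the weight. Otherwise $3\le i+j-3<i$, and replacing them with the parts $3$ and $i+j-3$ strictly increases the weight. So $h_n$ does not depend on $(\alpha_1,\alpha_2)$ for $n\ge3$. Also, $h_n\le\alpha_4$ for $n\ge4$.

Interchanging $\alpha_1$ and $\alpha_2$ therefore gives another point of $U$, and interchanges $c_1$ and $c_2$. The only level set affected is $\{0,1,3\}$ or $\{0,2,3\}$, and each is replaced by the other. These are mirror images, so Remark 1 shows that the extremogram is unchanged. ∎

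### 5.4 Proof of Proposition 2

Put $m=4k+4$. We first construct an open set of parameters and an index $\ell$ with two properties. The values $x_j=h_{\ell+j}$, $1\le j\le m$, can be varied freely without changing any other $h_n$. In addition,
$$
h_\ell>x_2>x_4>\cdots>x_m>x_1>x_3>\cdots>x_{m-1}>h_n\qquad\text{for all }n\notin[\ell,\ell+m]. \tag{5.5}
$$

If $q\ge m+1$, take $\ell=0$ and $\boldsymbol\alpha$ as in the case $q\ge2$ above. Choose $\beta_1,\ldots,\beta_q\in(1/2,1)$ in the required order. Both properties follow from (5.4).

If $p\ge2m+1$, take $\ell=q$ and $\alpha_i=\varepsilon2^{-i}$ for $m<i\le p$. Choose $\alpha_1,\ldots,\alpha_m\in(\varepsilon2^{-m-1},\varepsilon2^{-m})$ in the required order, with $\varepsilon$ so small that every product of two of the $\alpha_i$ is less than $\alpha_p$.

Suppose a partition contains a part $j\le m$ and another part $i$. If $i+j\le p$, merging them increases the weight. Otherwise $m+1\le i+j-m-1\le i-1$, and
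$$
\alpha_{m+1}\alpha_{i+j-m-1}\ge2\alpha_{m+1}\alpha_i>\alpha_j\alpha_i.
$$
So $f_n$ does not depend on $\alpha_1,\ldots,\alpha_m$ for $n>m$. Taking $\beta_j=B^j$ with $B>1/\alpha_p$ gives (5.4) and (5.5), with $x_j=\beta_q\alpha_j$.

Both constructions rest on finitely many strict comparisons, so they remain valid on an open neighbourhood. There, as in Section 5.3, distinct parameters give distinct profiles.

Now vary only $x_1,\ldots,x_m$. By (5.5), each sum $\sum_nh_n\wedge h_{n+\kappa}$ is an affine function of these variables, and it is constant for $\kappa>m$. For odd $\kappa<m$, its non-constant part is
$$
\sum_{j\text{ odd}}x_j\{\mathbf 1(j\ge\kappa)+\mathbf 1(j\le m-\kappa)\}.
$$
The coefficient of $x_j$ is unchanged under $j\mapsto m-j$. So all the odd lags depend only on the $m/4$ sums $x_j+x_{m-j}$ with $j$ odd.

Fix these $m/4$ sums, the $m/2$ functions for $\kappa=2,4,\ldots,m$, and $x_1+\cdots+x_m$. This fixes $\gamma$, $\theta=\gamma h_\ell$ and every $\chi_\kappa$. We have imposed $3m/4+1$ linear conditions on $m$ variables, which leaves dimension at least $m/4-1=k$. ∎

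### 5.5 Proof of Proposition 3

Remark 1 shows that (b) implies (c) at every threshold. If (c) holds at one threshold, then (2.2) shows that $\sum_n\max_{t\in K}c_{n+t}$ is the same for both processes for every finite $K$. Inclusion–exclusion then gives (a).

We now assume (a) and prove (b). A single finite set is known to be determined, up to translation, by its triple correlation (Radcliffe and Scott, 1999; Jaming and Kolountzakis, 2003). Here only a mixture over infinitely many level sets is available, and there is no largest set from which to start. Step 1 supplies a starting point. It uses a polynomial factorisation of the kind applied to homometric sets by Rosenblatt and Seymour (1982).

**Step 1: the low level sets agree.** We have $\chi_\kappa=\chi_{\kappa,\kappa}$ and $c_0\wedge c_\kappa\le\chi_\kappa\le\sum_{n\ge\kappa}c_n$. So Lemma 1 gives $\limsup_{\kappa\to\infty}\chi_\kappa^{1/\kappa}=\rho$, and hence $\rho=\tilde\rho$. From now on, let $P$ be a common multiple of the two periods in Lemma 1.

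Let $S=\{n:c_n>0\}$. Then $\min S=0$ and $S+P\subset S$. On $S$, the sequence $\rho^{-n}c_n$ lies between two positive constants.

Fix $\kappa\in\mathbb Z$. For all large $\lambda$, we have $c_{n+\lambda}=R_{n+\lambda}\le c_n\wedge c_{n+\kappa}$ for every $n$ such that $n$ and $n+\kappa$ lie in $S$. Therefore
$$
\rho^{-\lambda}\chi_{\kappa,\lambda}=\sum_n\mathbf 1_S(n)\mathbf 1_S(n+\kappa)\,\rho^ne_{n+\lambda}. \tag{5.6}
$$
The right-hand side is $P$-periodic in $\lambda$. So it is the same for both processes for all $\kappa$ and $\lambda$.

Write $e_n=\sum_\omega\varphi(\omega)\omega^n$, where the sum is over the $P$th roots of unity. Here $\varphi(1)>0$, since it is the mean of $e$ over a period. Put $G(z)=\sum_{n\in S}z^n$. Take the coefficient of $\omega^\lambda$ in (5.6), multiply it by $z^\kappa$, and sum over $\kappa$. For $\rho<|z|<1$ the series converge absolutely, and we obtain
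$$
\varphi(\omega)\,G(z)\,G(\rho\omega/z)=\tilde\varphi(\omega)\,\tilde G(z)\,\tilde G(\rho\omega/z). \tag{5.7}
$$

Now $N(z)=(1-z^P)G(z)=\sum_{n\in S\setminus(S+P)}z^n$ is a polynomial with coefficients in $\{0,1\}$. It is monic and has constant term one, as does $\tilde N$. Divide $N$ and $\tilde N$ by their monic greatest common divisor, and call the quotients $F$ and $\tilde F$. By Gauss's lemma, these are coprime monic integer polynomials with constant terms $\pm1$.

Taking $\omega=1$ in (5.7) and cancelling common factors gives
$$
F(z)F(\rho/z)=C\,\tilde F(z)\tilde F(\rho/z)
$$
for some $C>0$. Comparing the highest powers of $z$ shows that $F$ and $\tilde F$ have the same degree $d$. Multiply through by $z^d$. As $F$ is coprime to $\tilde F$, it must divide $z^d\tilde F(\rho/z)$. This last polynomial has degree $d$, leading coefficient $\pm1$ and constant term $\rho^d$. So it equals $\pm F$, and comparing constant terms gives $\rho^d=1$. Since $\rho<1$, we have $d=0$.

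Thus $N=\tilde N$ and $S=\tilde S$. Returning to (5.7) gives $\varphi=\tilde\varphi$, and so $R=\tilde R$. By Lemma 1, the profiles differ at only finitely many indices, and both are positive at those indices. Hence $A_s=\tilde A_s$ for all sufficiently small $s>0$.

**Step 2: the remaining level sets.** Suppose that (b) fails. The level sets are right-continuous step functions of $s>0$. So by Step 1 there is a least $\sigma>0$ for which $\tilde A_\sigma$ is not a translate of $A_\sigma$. We have
$$
\chi_{\kappa,\lambda}=\int_0^\infty|A_s\cap(A_s-\kappa)\cap(A_s-\lambda)|\,ds,
$$
and the integrand is the same for both processes when $s<\sigma$. So the integral over $[\sigma,\infty)$ is also the same for both; call it $T(\kappa,\lambda)$. By right-continuity and nesting, $T(\kappa,\lambda)>0$ exactly when $A_\sigma$ contains $\{n,n+\kappa,n+\lambda\}$ for some $n$.

If $T(0,0)=0$, both $A_\sigma$ and $\tilde A_\sigma$ are empty. Otherwise, let $L$ be the largest $\lambda$ with $T(0,\lambda)>0$. Then $L=\max A_\sigma-\min A_\sigma$, and
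$$
\{\kappa:T(\kappa,L)>0\}=A_\sigma-\min A_\sigma.
$$
The same holds for $\tilde A_\sigma$. In either case the two sets are translates, a contradiction. This proves (b).

**Step 3: the final assertions.** By Lemma 1 there is an $s_0>0$, depending only on $c$, such that $A_s=\{n\in S:R_n>s\}$ for all $s\le s_0$. Let $\tilde c$ satisfy (a). By Step 1 it has the same $S$ and $R$, and $\tilde c\le R$. So $\tilde A_s\subset A_s$ for $s\le s_0$. By (b) these finite sets have the same size, so they are equal.

Thus $\tilde c=c$ outside the finite set $A_{s_0}$. On that set, (b) shows that $\tilde c$ is a permutation of $c$. This leaves finitely many possibilities.

Finally, for a pure max-autoregression $c_0$ is the largest value of the profile, so every non-empty level set has minimum zero. Two such sets that are translates are equal. ∎

### 5.6 Proof of Proposition 4

Suppose that $c\ne\tilde c$. By Step 1 above and right-continuity, there is a least $\sigma>0$ with $A_\sigma\ne\tilde A_\sigma$. By Proposition 3(b) these sets are non-empty translates. Exchanging the processes if necessary, we may assume that $\max\tilde A_\sigma>\max A_\sigma$. Put
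$$
\kappa=\max\tilde A_\sigma-\min A_{\sigma/r}\ge1,
$$
and write
$$
\chi_\kappa^{(r)}=\int_0^\infty|\{n\in A_s:\ n+\kappa\in A_{rs}\}|\,ds.
$$

For $s<\sigma/r$, the integrand is the same for both processes. For $s\ge\sigma/r$, the integrand for $c$ is zero, because any element of $A_{rs}$ minus any element of $A_s$ is at most $\max A_\sigma-\min A_{\sigma/r}<\kappa$.

The integrand for $\tilde c$ is at least one at $s=\sigma/r$, because $\tilde A_{\sigma/r}=A_{\sigma/r}$. By right-continuity, it remains so on an interval to the right of this point. Hence $\tilde\chi^{(r)}_\kappa>\chi^{(r)}_\kappa$, a contradiction. ∎

## 6 Discussion

The extremogram loses information about a Max-ARMA process in two ways. First, it cannot see the orientation of a level set. This affects even pure max-autoregressions, and three-point coefficients repair it. Secondly, it cannot see the position of one level set relative to another. No summary of the exceedance times at a single threshold can repair this, but a second threshold does.

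For inference, this suggests adding the coefficients $\chi_{\kappa,\lambda}$ and $\chi^{(r)}_\kappa$ to the moments used by D'Arcy and Tawn (2024). When $\alpha_1>0$, a sufficiently large ratio even gives an explicit inversion. If $r\ge\sup_{0\le n\le m}c_m/c_n$, which is finite by Lemma 1, then $r\chi^{(r)}_\kappa=\sum_{n\ge\kappa}c_n$ for $\kappa\ge0$. So $c_\kappa=r(\chi^{(r)}_\kappa-\chi^{(r)}_{\kappa+1})$. A large ratio leaves few joint exceedances in a sample, which is why it is useful that Proposition 4 holds for every $r>1$.

Our negative results hold however many lags are used. Our positive results use all lags, and we have not determined how many suffice or studied sampling error. We have also not classified the coincidences that occur in low orders when $\alpha_1=0$, of which Remark 2 gives one family. Finally, only Step 1 in the proof that (a) implies (b) in Proposition 3 uses the Max-ARMA recursion. We leave open whether that implication holds for every moving maximum process with a summable profile.
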